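# Sinkhorn Distributionally Robust Affine Control with Joint CVaR Constraints: Exact Reformulation, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear quadratic control over affine output-feedback policies, with conditional value-at-risk (CVaR) constraints imposed over a data-driven Sinkhorn ambiguity set. The transport cost is quadratic, the regularization is $\epsilon>0$, and the radius $\rho$ exceeds its least admissible value. Cescon, Martin, and Ferrari-Trecate stated an exact conic reformulation for Gaussian references and affine constraints. We show that it is a relaxation that can accept unsafe policies, and we find the smallest uniform radius increase that makes it safe. We then give an exact convex reformulation for Gaussian-mixture references and joint constraints with convex quadratic pieces. Our main result is a randomized algorithm for this class. With high probability, its output is feasible at radius $\rho$ and costs at most $\eta$ more than any policy in a prescribed norm ball that is feasible with margin $\eta$ at radius $\rho+\epsilon\delta$. The number of real-arithmetic operations is polynomial in the dimensions, in $1/\delta$, and in the logarithms of $1/\eta$ and of the scale parameters. For individual affine constraints, the algorithm can be made deterministic with $\delta=0$. For joint constraints, the task is #P-hard when $\delta$ and $\eta$ are written in binary.

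## I. Introduction

Controllers for safety-critical plants are often designed from a few recorded noise trajectories. Distributionally robust (DR) control compensates for this by imposing the specifications on a whole set of noise laws, described for instance by moments [3] or by the Wasserstein distance [4]. Sinkhorn ambiguity sets [5] add an entropic term, through which a reference distribution is combined with the data.

Cescon, Martin, and Ferrari-Trecate reformulated the unconstrained Sinkhorn DR linear quadratic problem as a conic program [2]. Their later result [1, Theorem 2], the closest to this work, states an exact conic reformulation with DR CVaR constraints. Its proof replaces the expectation of a maximum by the maximum of the expectations. The resulting constraints are weaker than the original ones: in Example 1 they accept a violation probability of $0.46$ at risk level $0.05$.

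The correct constraint involves the logarithm of a high-dimensional integral of an unbounded, nonsmooth function. Yang and Li [6] treat Sinkhorn chance constraints by discretizing the underlying kernels. A discretization by kernel samples can require exponentially many points (Remark 1). The mirror descent guarantees of [5] assume bounded losses. The methods of [7]–[9] find stationary points of a penalized problem, and the Langevin guarantees in [8], [9] need smoothness and depend on a log-Sobolev constant. We know of no earlier polynomial bound for the constrained problem.

*Contributions:* All results concern affine policies, quadratic transport cost, and a radius above its minimum.

1. For a constraint with $J$ affine pieces and risk level $\gamma$, the relaxation derived in [1] becomes safe when the radius is increased by $\epsilon[\gamma\log(J/\gamma)-(1-\gamma)\log(1-\gamma)]$. No smaller increase works for all instances (Proposition 2).
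2. We give an exact convex reformulation. It also covers Gaussian-mixture references and joint constraints with convex quadratic pieces, such as intersections of polytopes and ellipsoids (Theorem 1).
3. We solve this program in polynomially many real-arithmetic operations, in the sense stated in the abstract (Theorem 2). The sampling error is charged entirely to a radius increase $\epsilon\delta$ in the benchmark. Consequently, the regularization, the risk levels, and the magnitude of the data enter only through logarithms. In the setting of [1, Theorem 2], neither sampling nor a radius increase is needed.
4. For joint constraints, reaching exponentially small $\delta$ and $\eta$ is #P-hard (Theorem 3).

The reformulation follows from the duality theorem of Wang, Gao, and Xie [5]. Our sampler is a continuous version of the union estimator of Karp, Luby, and Madras [10]. Singh and Vishnoi [11] used the ellipsoid method with approximate partition functions for maximum-entropy problems. The tail bound in Lemma 2 is Markov's inequality for a likelihood ratio, familiar from free-energy estimation [12]. The new step is to turn that bound into cutting planes that are valid for a slightly larger ambiguity set, whatever the scale of the loss.

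Section II gives background, and Section III studies the worst-case CVaR. Section IV solves the control problem, and Section V treats hardness.

*Notation.* We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|x\|_A^2=x^\top Ax$. The determinant of $A$ is $|A|$, the coordinate vectors are $e_j$, and $F_{\mathcal N}$ is the standard normal distribution function. We set $\psi(\xi)=1+\|\xi\|^2$. A *loss* is a continuous function $f:\mathbb R^s\to\mathbb R$ for which $|f|/\psi$ is bounded.

## II. Preliminaries

Let $\hat{\mathbb P}$ be the empirical distribution of $\hat\xi_1,\dots,\hat\xi_N\in\mathbb R^s$, and let $\nu$ be a reference distribution.

**Definition 1** (Sinkhorn ambiguity set [5]). For $\epsilon>0$, this is the set of distributions $\mathbb Q$ with
$$\inf_{\pi}\ \mathbb E_\pi\|\hat\xi-\xi\|^2+\epsilon\,\mathrm{KL}(\pi\,\|\,\hat{\mathbb P}\times\nu)\le\rho,\tag{1}$$
where $\pi$ ranges over the couplings of $\hat{\mathbb P}$ and $\mathbb Q$.

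Put $\kappa_i=\mathbb E_\nu e^{-\|\xi-\hat\xi_i\|^2/\epsilon}$. The *kernels* are $\mathrm d\mathbb K_i=\kappa_i^{-1}e^{-\|\xi-\hat\xi_i\|^2/\epsilon}\mathrm d\nu$, and $\bar{\mathbb K}$ is their average. Define
$$\underline\rho=-\frac\epsilon N\sum_{i=1}^N\log\kappa_i,\qquad r=\frac{\rho-\underline\rho}{\epsilon}.\tag{2}$$
We denote the ambiguity set by $\mathbb B_r$. Thus $\mathbb B_{r+\delta}$ has radius $\rho+\epsilon\delta$. The set is convex, and it is nonempty exactly when $r\ge0$ [5].

**Assumption 1.** We have $r>0$ and $\nu=\sum_{k=1}^P\omega_k\mathcal N(m_k,\Sigma_k)$, with $\omega_k>0$ and $\Sigma_k\succ0$.

This assumption is in force throughout. Completing squares gives $\kappa_i=\sum_k\kappa_{ik}$ and $\mathbb K_i=\sum_k(\kappa_{ik}/\kappa_i)\,\mathcal N(\mu_{ik},S_k)$, where
$$S_k=\big(\Sigma_k^{-1}+\tfrac2\epsilon I\big)^{-1},\qquad\mu_{ik}=S_k\big(\Sigma_k^{-1}m_k+\tfrac2\epsilon\hat\xi_i\big),$$
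$$\kappa_{ik}=\omega_k\big|I+\tfrac2\epsilon\Sigma_k\big|^{-1/2}\exp\big(-\|\hat\xi_i-m_k\|^2_{(\epsilon I+2\Sigma_k)^{-1}}\big).$$

For a loss $f$, set $\Lambda(f,0)=\sup f$ and
$$\Lambda(f,\lambda)=\frac\lambda N\sum_{i=1}^N\log\mathbb E_{\mathbb K_i}e^{f/\lambda},\qquad\lambda>0.\tag{3}$$
For every $\lambda\ge0$,
$$\Lambda(f,\lambda)=\sup\ \frac1N\sum_{i=1}^N\big[\mathbb E_{\mathbb Q_i}f-\lambda\,\mathrm{KL}(\mathbb Q_i\|\mathbb K_i)\big],\tag{4}$$
where the $\mathbb Q_i$ range over compactly supported laws with finite divergence. For $\lambda>0$, this is the Gibbs variational formula applied on growing balls. For $\lambda=0$, it holds because the kernels have full support. Formula (4) and Jensen's inequality yield three properties.

- **(P1)** If $f$ is jointly continuous in $\xi$ and a Euclidean parameter, and convex in the parameter, then $\Lambda(f,\lambda)$ is jointly convex and lower semicontinuous in the parameter and $\lambda\ge0$.
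- **(P2)** $\Lambda$ is nondecreasing in $f$ and nonincreasing in $\lambda$. Moreover, $\Lambda(f+f',\lambda+\lambda')\le\Lambda(f,\lambda)+\Lambda(f',\lambda')$.
- **(P3)** $\Lambda(f,\lambda)\ge\bar f:=\mathbb E_{\bar{\mathbb K}}f$.

**Lemma 1** (Strong duality [5, Theorem 1]). *For every loss $f$,*
$$\sup_{\mathbb Q\in\mathbb B_r}\mathbb E_{\mathbb Q}f=\min_{\lambda\ge0}\ r\lambda+\Lambda(f,\lambda)<\infty.\tag{5}$$

The light-tail condition of [5] asks that (3) be finite for some $\lambda>0$, which holds for Gaussian mixtures. The minimum is attained by (P1) and (P3).

We also use the following Gaussian integral. Let $p$ be a polynomial of degree at most two with Hessian $H$. Then $\mathbb E_{\mathcal N(\mu,S)}e^p$ is finite if and only if $S^{-1}\succ H$. In that case, with $S'=(S^{-1}-H)^{-1}$,
$$\mathbb E_{\mathcal N(\mu,S)}e^{p}=|I-SH|^{-1/2}\exp\big(p(\mu)+\tfrac12\|\nabla p(\mu)\|_{S'}^2\big).\tag{6}$$
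The *tilted* law, proportional to $e^p\mathcal N(\mu,S)$, is $\mathcal N(\mu+S'\nabla p(\mu),S')$.

Our examples use the *standard instance*
$$N=1,\qquad\hat\xi_1=0,\qquad\nu=\mathcal N(0,2I),\qquad\epsilon=4.$$
Here $\mathbb K_1=\mathcal N(0,I)$ and $\underline\rho=2s\log2$. The coupling in (1) is unique, so $\mathbb B_r=\{\mathbb Q:\mathrm{KL}(\mathbb Q\|\mathcal N(0,I))\le r\}$.

## III. Properties of the Worst-Case CVaR

**Definition 2** (CVaR [13]). For a loss $\ell$ and $\gamma\in(0,1)$, let
$$\mathrm{CVaR}^{\mathbb Q}_\gamma(\ell)=\inf_{\tau\in\mathbb R}\ \tau+\tfrac1\gamma\mathbb E_{\mathbb Q}(\ell-\tau)_+,\qquad R_r^\gamma(\ell)=\sup_{\mathbb Q\in\mathbb B_r}\mathrm{CVaR}^{\mathbb Q}_\gamma(\ell).$$

We omit $\gamma$ when it is clear. The condition $R_r(\ell)\le0$ implies $\mathbb Q(\ell>0)\le\gamma$ for all $\mathbb Q\in\mathbb B_r$. The next proposition is proved in Appendix I-A.

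**Proposition 1.** *For every loss $\ell$,*
$$\gamma R_r(\ell)=\min_{\tau\in\mathbb R,\ \lambda\ge0}\ \gamma\tau+r\lambda+\Lambda\big((\ell-\tau)_+,\lambda\big).\tag{7}$$
*The function being minimized is bounded below by*
$$\gamma\tau+r\lambda+(\bar\ell-\tau)_+ ,\tag{8}$$
*and for $\delta\ge0$,*
$$R_{r+\delta}(\ell)\le R_r(\ell)+\frac\delta r\big(R_r(\ell)-\bar\ell\big).\tag{9}$$
*If $\ell(\xi)=a^\top\xi+b$ with $a\ne0$, put $v_{ik}=a^\top\mu_{ik}+b-\tau$ and $\sigma_k=\|a\|_{S_k}$. Then, for $\lambda>0$,*
$$\mathbb E_{\mathbb K_i}e^{(\ell-\tau)_+/\lambda}=\sum_k\frac{\kappa_{ik}}{\kappa_i}\Big[F_{\mathcal N}\Big(-\frac{v_{ik}}{\sigma_k}\Big)+e^{\frac{v_{ik}}\lambda+\frac{\sigma_k^2}{2\lambda^2}}F_{\mathcal N}\Big(\frac{v_{ik}}{\sigma_k}+\frac{\sigma_k}\lambda\Big)\Big].\tag{10}$$

Integrals like (10) also appear in [14], for a mean-constrained KL ball around a scalar Gaussian.

### A. The conic relaxation and its safety gap

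Let $P=1$, so that $\mathbb K_i=\mathcal N(\mu_i,S)$, and let $\ell(\xi)=\max_{j\in[J]}(a_j^\top\xi+b_j)$. In [1, Appendix IV-A], the maximum defining $(\ell-\tau)_+$ is moved outside the expectation in (3). In our normalization, where $\lambda$ is $\gamma\epsilon$ times the multiplier of [1], this replaces $R_r$ by
$$R^{\rm rel}_r(\ell)=\inf_{\tau,\ \lambda>0}\ \tau+\frac1\gamma\Big[r\lambda+\frac1N\sum_i\big(c_i(\lambda)-\tau\big)_+\Big],\tag{11}$$
where
$$c_i(\lambda)=\max_{j\in[J]}\Big(a_j^\top\mu_i+b_j+\frac{\|a_j\|_S^2}{2\lambda}\Big).$$
The two quantities differ even for $J=1$.

**Example 1** (An unsafe policy is accepted). Take the standard instance with $s=1$. Let $\ell(\xi)=\xi-u$ with $u>0$, and let $0<r\le3\gamma u^2/8$. The constraints printed in [1, Eq. (14)] ask for $(\tau,\sigma,s_1)$ with
$$\sigma\rho+\tfrac{\gamma-1}\gamma\tau+s_1\le0,\qquad s_1+\sigma\underline\rho\ge\frac\tau\gamma,\qquad\begin{bmatrix}6\sigma&1/\gamma\\1/\gamma&s_1+\sigma\underline\rho+u/\gamma\end{bmatrix}\succeq0.$$
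They hold for $\tau=-u/2$, $\sigma=1/(3\gamma u)$, and $s_1=\tau/\gamma-\sigma\underline\rho$. The derivation in [1], and hence (11), gives $8\sigma$ in place of $6\sigma$. The same point is feasible for that version.

However, $\mathcal N(0,1)\in\mathbb B_r$. For $u=0.1$, this law gives $\ell>0$ with probability above $0.46$, however small $\gamma$ is. The loss arises from the plant $x_0=\xi$, $x_1=x_0-u$ with terminal constraint $x_1\le0$. Thus Proposition 3 and Theorem 2 of [1] do not hold as stated.

The gap can be measured exactly in terms of the radius. The proof is in Appendix I-B.

**Proposition 2** (Sharp radius correction). *Let $P=1$, let $\ell$ be a maximum of $J$ affine functions, and put*
$$\Delta=\gamma\log\frac J\gamma+(1-\gamma)\log\frac1{1-\gamma}.$$
*Then*
$$R_r^{\rm rel}(\ell)\le R_r(\ell)\le R^{\rm rel}_{r+\Delta}(\ell).$$
*For every $J$, $\gamma$, and $\Delta'\in[0,\Delta)$, some instance satisfies $R_r(\ell)>R^{\rm rel}_{r+\Delta'}(\ell)$.*

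Hence the conic constraint derived from (11) is safe at radius $\rho+\epsilon\Delta$. The next section reduces the radius error to $\epsilon\delta$ for any $\delta>0$.

**Remark 1.** Sampling the kernels does not achieve this efficiently. In the standard instance with $s=1$ and $\ell(\xi)=\xi$, we have $R_r\ge R_r^{\rm rel}=\sqrt{2r/\gamma}$. The CVaR of a law supported on $M$ kernel samples is at most their maximum, whose mean is at most $\sqrt{2\log M}$. Recovering half of $R_r$ on average therefore needs $M\ge e^{r/(4\gamma)}$.

## IV. Finite-Horizon Control with Joint Safety Constraints

### A. Problem setup

For $t=0,\dots,T-1$, consider
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+F_tw_t.$$
Let $\xi\in\mathbb R^s$ stack $x_0$ and the disturbances. Then $\mathbf x=\mathbf{Hu}+\mathbf G\xi$ and $\mathbf y=\mathbf{Cx}+\mathbf F\xi$, with $\mathbf H$ strictly block lower triangular.

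As in [1], the policies are $\mathbf u=\mathbf{Ky}+\mathbf v$ with $\mathbf K$ block lower triangular. We use the purified-output parametrization [15]
$$(\mathbf U,\bar{\mathbf u})=(I-\mathbf{KCH})^{-1}(\mathbf K,\mathbf v).$$
It is a bijection of causal pairs, with inverse $(\mathbf K,\mathbf v)=(I+\mathbf{UCH})^{-1}(\mathbf U,\bar{\mathbf u})$. It gives $\mathbf u=\mathbf U(\mathbf{CG}+\mathbf F)\xi+\bar{\mathbf u}$. If $\theta\in\mathbb R^n$ collects the free entries of $(\mathbf U,\bar{\mathbf u})$, the trajectory is
$$z=(\mathbf x,\mathbf u)=\mathbf\Phi(\theta)\xi+\boldsymbol\phi(\theta),$$
with $\mathbf\Phi$ and $\boldsymbol\phi$ affine in $\theta$.

For $l=0,\dots,L$, where $L\ge1$, let
$$\ell_l(\theta,\xi)=\max_{j\in[J_l]}g_{lj}\big(\mathbf\Phi(\theta)\xi+\boldsymbol\phi(\theta)\big).$$
Each $g_{lj}$ is a polynomial of degree at most two with quadratic part $z^\top D_{lj}z$, where $D_{lj}\succeq0$. Index $0$ is the cost: $J_0=1$ and $g_{01}(z)=z^\top D_{01}z$. Put $J=\max_lJ_l$. The control problem is
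$$\min_\theta\ C(\theta):=\sup_{\mathbb Q\in\mathbb B_r}\mathbb E_{\mathbb Q}\,\ell_0(\theta,\xi)\quad\text{s.t.}\quad R_r^{\gamma_l}\big(\ell_l(\theta,\cdot)\big)\le0,\quad l\in[L].\tag{12}$$

The problem of [1, Theorem 2] is the case $P=1$, $J=1$, with affine constraint functions. Taking $J_l>1$ bounds the probability that any of $J_l$ requirements fails, for example anywhere along the horizon.

### B. Exact convex reformulation

Let $\chi=(\theta,\tau_1,\dots,\tau_L,\lambda_0,\dots,\lambda_L)\in\mathbb R^d$, where $d=n+2L+1$. Put $f_0(\chi,\cdot)=\ell_0(\theta,\cdot)$ and $f_l(\chi,\cdot)=(\ell_l(\theta,\cdot)-\tau_l)_+$ for $l\in[L]$. With the convention $\gamma_0\tau_0=0$, define
$$\Psi_l^r(\chi)=\gamma_l\tau_l+r\lambda_l+\Lambda\big(f_l(\chi,\cdot),\lambda_l\big).$$

**Theorem 1.** *Under Assumption 1, problem (12) has the same feasible policies, optimal value, and optimal policies as the convex program*
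$$\min_\chi\ \Psi_0^r(\chi)\quad\text{s.t.}\quad\lambda_0,\dots,\lambda_L\ge0,\qquad\Psi_l^r(\chi)\le0,\quad l\in[L].\tag{13}$$

*Proof.* Each $f_l$ is convex in $\chi$, so (P1) gives convexity. Fix $\theta$. By (5) and (7), minimizing $\Psi^r_l$ over its own multipliers gives $C(\theta)$ for $l=0$, and $\gamma_lR_r^{\gamma_l}(\ell_l(\theta,\cdot))$ for $l\ge1$. These minima are attained and involve disjoint variables. ∎

In particular, $C$ and the constraint functions in (12) are finite and convex in $\theta$, hence continuous.

Let $Q_{lj}(\theta)=\mathbf\Phi(\theta)^\top D_{lj}\mathbf\Phi(\theta)$ and
$$\mathcal D=\big\{\chi:\ \lambda_lS_k^{-1}\succ2Q_{lj}(\theta)\ \text{ for all }l,j,k\big\}.$$
A maximum of exponentials is integrable exactly when each of them is. By (6), $\mathcal D$ is therefore the set where all $\lambda_l$ are positive and all $\Psi^r_l$ are finite. On $\mathcal D$, formula (6) expresses $\Psi_0^r$ in a smooth closed form.

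### C. Random cutting planes

To handle the constraints, we sample from the exponentially tilted kernels at the current point. The next lemma is proved in Appendix II-A.

**Lemma 2.** *Fix $l\in[L]$, $\chi\in\mathcal D$, $\delta\in(0,1]$, and $q\ge1$. There is a procedure that draws $N\lceil75(J+1)q/\delta^2\rceil$ Gaussian vectors and either aborts or returns an explicit convex function $\widehat\Psi_l:\mathbb R^d\to\mathbb R$. For every fixed finite set $\mathcal V\subset\mathcal D$, with probability at least $1-(2N+|\mathcal V|)e^{-q}$, it does not abort and*
$$\widehat\Psi_l(\chi)\ge\Psi_l^r(\chi),\qquad\widehat\Psi_l(\chi')\le\Psi_l^{r+\delta}(\chi')\quad\text{for all }\chi'\in\mathcal V.\tag{14}$$

The procedure does not need to know $\mathcal V$. Its sample size depends neither on the magnitude of the loss nor on the distance from $\chi$ to $\mathcal V$.

We will apply the lemma to points surrounding an optimal solution. Fix a norm bound $B>0$, and choose $\Gamma$ with the following properties.

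- **(a)** For all $l$, all $\xi$, and $\|\theta\|,\|\theta'\|\le B+1$, we have $|\ell_l(\theta,\xi)|\le\Gamma\psi(\xi)$ and $|\ell_l(\theta,\xi)-\ell_l(\theta',\xi)|\le\Gamma\|\theta-\theta'\|\psi(\xi)$.
- **(b)** $\Gamma\ge1+4\operatorname{tr}S_k+2\|\mu_{ik}\|^2$ for all $i,k$.
- **(c)** $\Gamma\ge\max\{B,\ r+2,\ 1/r,\ 1/\gamma_l,\ 1/(1-\gamma_l)\}$ for all $l\in[L]$.

Such a $\Gamma$ always exists. Property (a) holds with a polynomial in $B$, the dimensions, and the coefficient magnitudes of $g_{lj}$, $\mathbf\Phi$, and $\boldsymbol\phi$. For (b), note that $S_k\preceq\Sigma_k$ and $\|\mu_{ik}\|\le\|m_k\|+\|\hat\xi_i\|$. Thus $\Gamma$ need depend on $\epsilon$ only through $r$.

Our benchmark is
$$V(\delta,\eta)=\min\big\{C(\theta):\ \|\theta\|\le B,\quad R_{r+\delta}^{\gamma_l}(\ell_l(\theta,\cdot))\le-\eta\ \text{ for }l\in[L]\big\},$$
with $\min\emptyset=\infty$. The next lemma is proved in Appendix II-B.

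**Lemma 3.** *Let $\delta\in[0,1]$ and $\eta\in(0,1]$, and suppose that $V(\delta,\eta)<\infty$. Then $\mathcal D\cap\{\|\chi\|\le2\sqrt d\,\Gamma^4\}$ contains a closed ball of radius $\varrho=\eta/(4\Gamma^4)$ on which $\Psi_0^r\le V(\delta,\eta)+\eta$ and $\Psi_l^{r+\delta}\le0$ for all $l\in[L]$.*

### D. Polynomial-time synthesis

We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\log$, $F_{\mathcal N}$, and draws of uniform or standard normal scalars have unit cost. The *dimensions* are $n$, $s$, $\dim z$, $N$, $L$, $J$, and $P$.

**Theorem 2.** *Let Assumption 1 hold, let $B$ and $\Gamma$ satisfy (a)–(c), and let $\delta,\eta,\beta\in(0,1]$. There is an algorithm with the following guarantees, which hold together with probability at least $1-\beta$.*

1. *Any policy $\theta$ that it returns is feasible for (12).*
2. *If $V(\delta,\eta)<\infty$, it returns a policy with $C(\theta)\le V(\delta,\eta)+\eta$.*

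*Put*
$$n_{\rm it}=\big\lceil2d^2\log(8d\Gamma^8/\eta)\big\rceil,\qquad q=\log\big(2n_{\rm it}L(N+d)/\beta\big).$$
*The algorithm draws $O(n_{\rm it}LNJq/\delta^2)$ Gaussian vectors. Its operation count is $\delta^{-2}$ times a polynomial in the dimensions and $\log(\Gamma/(\eta\beta))$.*

*If every constraint has a single affine piece, a deterministic version achieves both guarantees with $\delta=0$. Its operation count is polynomial in the dimensions and $\log(\Gamma/\eta)$.*

*Proof.* We use the standard ellipsoid step [16, Section 3.1]. Given an ellipsoid $\mathcal E$ with center $\chi$ and a vector $g\ne0$, it computes in $O(d^2)$ operations an ellipsoid containing $\{\chi'\in\mathcal E:g^\top(\chi'-\chi)\le0\}$. The new volume is less than $e^{-1/(2d)}\operatorname{vol}\mathcal E$.

*Algorithm.* Start from the ball of radius $2\sqrt d\,\Gamma^4$ around the origin and perform $n_{\rm it}$ steps. At the center $\chi$, choose $g$ as follows.

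- **(i)** If $\chi\notin\mathcal D$, symmetric Gaussian elimination finds $l,j,k$ and $v\neq0$ such that $v^\top(2Q_{lj}(\theta)-\lambda_lS_k^{-1})v\ge0$. This expression is convex in $\chi$ and negative on $\mathcal D$. Let $g$ be its gradient.
- **(ii)** If $\chi\in\mathcal D$, build $\widehat\Psi_1,\dots,\widehat\Psi_L$ by Lemma 2 with fresh samples. If some $\widehat\Psi_l(\chi)>0$, let $g$ be a subgradient of that function at $\chi$.
- **(iii)** If instead all $\widehat\Psi_l(\chi)\le0$, record $\chi$ and let $g=\nabla\Psi_0^r(\chi)$.

Stop early if $g=0$ or a construction aborts. If any point was recorded, return the $\theta$-component of the recorded point with the least $\Psi_0^r$.

*The good event.* If $V(\delta,\eta)<\infty$, let $\chi^c$ be the center of the ball in Lemma 3 and put $\mathcal V=\{\chi^c\pm\varrho e_j:j\in[d]\}$. Otherwise put $\mathcal V=\emptyset$. This set does not depend on the samples.

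Apply Lemma 2 to each call, conditionally on the past. With probability at least $1-n_{\rm it}L(2N+2d)e^{-q}=1-\beta$, no call aborts and every call satisfies (14). We work on this event.

*Feasibility.* Every recorded point satisfies $\Psi_l^r(\chi)\le\widehat\Psi_l(\chi)\le0$ for all $l\in[L]$. Theorem 1 gives the first guarantee.

*Cost.* Let $V(\delta,\eta)<\infty$ and $\mathcal C=\operatorname{conv}\mathcal V$. By (14) and Lemma 3, each $\widehat\Psi_l$ is nonpositive on $\mathcal V$. By convexity, it is nonpositive on $\mathcal C$.

Suppose that no recorded point has $\Psi_0^r\le V(\delta,\eta)+\eta$. In each of the cases (i)–(iii), $g$ is then a subgradient at $\chi$ of a convex function that is strictly smaller on $\mathcal C$ than at $\chi$. Hence $g^\top(\chi'-\chi)<0$ for all $\chi'\in\mathcal C$. So the algorithm never stops early, and every ellipsoid contains $\mathcal C$.

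The set $\mathcal C$ contains a ball of radius $\varrho/\sqrt d$. Comparing volumes gives
$$e^{-n_{\rm it}/(2d)}>\Big(\frac{\varrho}{2d\,\Gamma^4}\Big)^d=\Big(\frac{\eta}{8d\,\Gamma^8}\Big)^d,$$
which contradicts the choice of $n_{\rm it}$. Since $C(\theta)\le\Psi_0^r(\chi)$, the second guarantee follows.

*Operation count.* Formula (6), the gradient of $\Psi_0^r$, each draw, and each summand of $\widehat\Psi_l$ in (15) with its subgradient all take polynomially many operations in the dimensions. Multiplying by the numbers of calls and draws gives the stated bounds.

*Single affine pieces.* Here $\ell_l=a_l(\theta)^\top\xi+b_l(\theta)$. Use $\Psi_l^r$ itself in place of $\widehat\Psi_l$, so that (14) holds surely with $\delta=0$. If $a_l(\theta)\ne0$, formula (10) gives its value and gradient. If $a_l(\theta)=0$, the convex minorant (8) is tight at $\chi$, and it supplies the value and a subgradient. The rest of the argument is unchanged. ∎

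**Remark 2** (The benchmark). By (9), passing from $r$ to $r+\delta$ increases the excess of each worst-case CVaR over the nominal mean by a fraction at most $\delta/r$.

Under strict feasibility, the benchmark converges to the optimum of (12) over $\|\theta\|\le B$. Indeed, suppose that a policy $\theta^{\rm s}$ in this ball satisfies all constraints of (12) with margin $\varsigma>0$. If $\alpha=(\eta+\delta\Gamma^3)/\varsigma\le1$, then
$$V(0,0)\le V(\delta,\eta)\le V(0,0)+\alpha\,C(\theta^{\rm s}).$$
To see this, mix a minimizer for $V(0,0)$ with $\theta^{\rm s}$, giving the latter weight $\alpha$. The mixture has $R_r\le-\alpha\varsigma$ in every constraint. Then (9) and the bound $|\bar\ell_l|\le\Gamma^2$ from Appendix II-B give $R_{r+\delta}\le-\eta$.

## V. Complexity of High-Accuracy Solutions

For joint constraints, the bound in Theorem 2 is polynomial in $1/\delta$ and not in $\log(1/\delta)$. The next result, proved in Appendix III, explains why.

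**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Consider the following task. The input is a rational instance of (12) and positive rationals $B,\delta,\eta$ in binary, with $V(\delta,\eta)<\infty$. The output is a rational feasible $\theta$ with $C(\theta)\le V(\delta,\eta)+\eta$.*

*This task is #P-hard under polynomial-time Turing reductions. It remains so for $T=2$, $N=P=L=1$, risk level $\gamma$, affine constraint pieces, and $r\in[1,2]$.*

Thus, unless every #P function is computable in polynomial time, no reformulation of the jointly constrained problem can be both constructed and solved to such accuracy in polynomial time.

## VI. Conclusion

The conic constraints of [1] relax the Sinkhorn DR CVaR constraints, and we determined the sharp radius correction. We gave an exact convex program for affine policies, Gaussian-mixture references, and joint convex quadratic constraints. Random cutting planes solve it with polynomial effort, up to an arbitrarily small change of the radius and margin in the benchmark.

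The upper bound is an operation count in real arithmetic, whereas Theorem 3 concerns Turing machines. We have not analyzed rounding errors or tested the algorithm numerically. Nonlinear policies and references with bounded support are not covered.

## References

[1] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Sinkhorn ambiguity sets for distributionally robust control: Convexity, weak compactness, and tractability," arXiv:2605.03845, 2026.

[2] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Data-driven distributionally robust control based on Sinkhorn ambiguity sets," in *Proc. IEEE CDC*, 2025.

[3] B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, "Distributionally robust control of constrained stochastic systems," *IEEE Trans. Autom. Control*, vol. 61, no. 2, 2016.

[4] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric," *Math. Program.*, vol. 171, 2018.

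[5] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," *Oper. Res.*, 2025; arXiv:2109.11926.

[6] S.-B. Yang and Z. Li, "Distributionally robust chance-constrained optimization with Sinkhorn ambiguity set," *AIChE J.*, vol. 69, 2023.

[7] Y. Yang, Y. Zhou, and Z. Lu, "Nested stochastic gradient descent for (generalized) Sinkhorn distance-regularized distributionally robust optimization," preprint, 2025.

[8] J. Wang, "Iterative sampling methods for Sinkhorn distributionally robust optimization," arXiv:2512.12550, 2025.

[9] Z. Xu and J.-J. Zhu, "Gradient flow sampler-based distributionally robust optimization," arXiv:2510.25956, 2025.

[10] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.

[11] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," in *Proc. ACM STOC*, 2014.

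[12] C. Jarzynski, "Equalities and inequalities: Irreversibility and the second law of thermodynamics at the nanoscale," *Annu. Rev. Condens. Matter Phys.*, vol. 2, 2011.

[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[14] J. Gao, J. Y.-M. Li, Z. Wang, and Y. Zhang, "Distributions or quantiles? A convex variational theory of worst-case risk," arXiv:2610.29652, 2026.

[15] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[18] G. Brightwell and P. Winkler, "Counting linear extensions," *Order*, vol. 8, 1991.

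[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix I. Proofs for Section III

### A. Proof of Proposition 1

By Lemma 1, $c=\sup_{\mathbb Q\in\mathbb B_r}\mathbb E_{\mathbb Q}|\ell|$ is finite. Consider
$$\gamma\tau+\mathbb E_{\mathbb Q}(\ell-\tau)_+.$$
This function is at most $c$ at $\tau=0$, and it is always at least $\max\{\gamma\tau,\,-(1-\gamma)\tau-c\}$. In either order of optimization, we may therefore restrict $\tau$ to the compact interval $[-2c/(1-\gamma),\,c/\gamma]$.

The function is real-valued, convex and continuous in $\tau$, and affine in $\mathbb Q$ on a convex set. Under these conditions, Fan's minimax theorem [17] allows the supremum and the minimum to be exchanged. Lemma 1 then gives (7) with an infimum.

Property (P3) and Jensen's inequality give the minorant (8). It is coercive on $\mathbb R\times\mathbb R_+$, so the infimum is attained by (P1).

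Let $(\tau,\lambda)$ be a minimizer. Since $x_+\ge\gamma x$, the bound (8) gives $r\lambda\le\gamma(R_r-\bar\ell)$. Using the same pair at $r+\delta$ gives $R_{r+\delta}\le R_r+\delta\lambda/\gamma$. This proves (9).

Under the $k$-th component of $\mathbb K_i$, the variable $X=\ell-\tau$ has law $\mathcal N(v_{ik},\sigma_k^2)$. Split the expectation at $X=0$. Tilting by $e^{X/\lambda}$ shifts the mean by $\sigma_k^2/\lambda$, with normalizing constant given by (6). This yields (10). ∎

### B. Proof of Proposition 2

By (6), and since a maximum of positive terms lies between each term and their sum,
$$e^{(c_i(\lambda)-\tau)_+/\lambda}\le\mathbb E_{\mathbb K_i}e^{(\ell-\tau)_+/\lambda}\le1+Je^{(c_i(\lambda)-\tau)/\lambda}.$$
Since $\Lambda$ is nonincreasing in $\lambda$, restricting (7) to $\lambda>0$ does not change its infimum. The left inequality thus gives $R_r^{\rm rel}\le R_r$.

For the upper bound, substitute $\tau=\tau'+\lambda\log(J(1-\gamma)/\gamma)$. The right-hand side becomes
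$$1+\frac\gamma{1-\gamma}e^{(c_i(\lambda)-\tau')/\lambda}\le\frac1{1-\gamma}e^{(c_i(\lambda)-\tau')_+/\lambda}.$$
The objective in (7) is therefore at most
$$\gamma\tau'+(r+\Delta)\lambda+\frac1N\sum_i(c_i(\lambda)-\tau')_+.$$
Taking the infimum gives $R_r\le R^{\rm rel}_{r+\Delta}$.

For sharpness, take the standard instance with $s=J$ and $\ell(\xi)=\max_j\xi_j$. Then $R_r^{\rm rel}=\sqrt{2r/\gamma}$. For $u>0$ and $j\in[J]$, let
$$\mathbb Q^0=\mathcal N(0,I),\quad\mathbb Q^j=\mathcal N(ue_j,I),\quad\pi_0=1-\gamma,\quad\pi_j=\gamma/J.$$
Put $\mathbb Q_u=\sum_{j=0}^J\pi_j\mathbb Q^j$. Expanding the logarithms of the densities gives
$$r_u:=\mathrm{KL}(\mathbb Q_u\|\mathbb Q^0)=\frac{\gamma u^2}2-\Delta_u,\qquad\Delta_u=\sum_{j=0}^J\pi_j\,\mathrm{KL}(\mathbb Q^j\|\mathbb Q_u).$$
Here $r_u>0$ because $\mathbb Q_u\ne\mathbb Q^0$.

Partition $\mathbb R^J$ according to the nearest of the $J+1$ means. As $u\to\infty$, the $j$-th cell has mass tending to $1$ under $\mathbb Q^j$ and to $\pi_j$ under $\mathbb Q_u$. The data-processing inequality gives
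$$\liminf_{u\to\infty}\Delta_u\ge\sum_j\pi_j\log(1/\pi_j)=\Delta.$$

Finally, $\mathbb E_{\mathbb Q_u}(\ell-\tau)_+\ge\sum_{j\ge1}\pi_j(u-\tau)=\gamma(u-\tau)$ for every $\tau$. For large $u$, it follows that
$$R_{r_u}\ge u=\sqrt{2(r_u+\Delta_u)/\gamma}>R^{\rm rel}_{r_u+\Delta'}.\qquad∎$$

## Appendix II. Proofs for Section IV

### A. Proof of Lemma 2

We drop the index $l$. Let $p_0=0$ and
$$p_j(\xi)=\frac{g_j(\mathbf\Phi(\theta)\xi+\boldsymbol\phi(\theta))-\tau}\lambda,\qquad j\ge1,$$
so that $f(\chi,\cdot)/\lambda=\max_{j\ge0}p_j$. Define
$$Z_i(\chi)=\mathbb E_{\mathbb K_i}e^{f(\chi,\cdot)/\lambda},\qquad\mathrm d\mathbb G_i=\frac{e^{f(\chi,\cdot)/\lambda}}{Z_i(\chi)}\mathrm d\mathbb K_i,\qquad U_i=\sum_{j\ge0}\mathbb E_{\mathbb K_i}e^{p_j}.$$
The number $U_i$ is computed by (6), and $U_i/(J+1)\le Z_i(\chi)\le U_i$.

*Step 1: Exact sampling.* A trial for index $i$ has three stages.

1. Choose $(j,k)$ with probability $(\kappa_{ik}/\kappa_i)\,\mathbb E_{\mathcal N(\mu_{ik},S_k)}e^{p_j}/U_i$.
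2. Draw $\xi$ from $\mathcal N(\mu_{ik},S_k)$ tilted by $e^{p_j}$.
3. Accept if $j$ is the least index maximizing $p_j(\xi)$.

Exactly one index is accepted at each $\xi$. For every Borel set $A$, we thus have
$$\Pr(\text{accept},\ \xi\in A)=\frac1{U_i}\int_Ae^{\max_jp_j}\,\mathrm d\mathbb K_i.$$
So the acceptance probability is $\pi_i=Z_i(\chi)/U_i\ge1/(J+1)$, and an accepted point has law $\mathbb G_i$.

*Step 2: Normalizing constants.* For each $i$, run $\lceil75(J+1)q/\delta^2\rceil$ independent trials, and let $\hat\pi_i$ be the accepted fraction. A binomial variable with mean $\mu$ has relative deviation above $x\in(0,1]$ with probability at most $2e^{-\mu x^2/3}$. Hence the event
$$\mathcal A=\big\{|\hat\pi_i/\pi_i-1|\le\delta/5\ \text{ for all }i\big\}$$
has probability at least $1-2Ne^{-q}$.

Put $\hat Z_i=e^{\delta/4}U_i\hat\pi_i$. Since $[1-\delta/5,1+\delta/5]\subset[e^{-\delta/4},e^{\delta/4}]$, on $\mathcal A$ we have
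$$0\le\log\big(\hat Z_i/Z_i(\chi)\big)\le\delta/2.$$

Let $M=\lceil2q/\delta\rceil$, and abort if some $i$ has fewer than $M$ accepted points. This cannot happen on $\mathcal A$, where each $i$ has at least $60q/\delta^2$ of them.

*Step 3: The convex function.* Let $\xi_{i1},\dots,\xi_{iM}$ be the first accepted points. For $\chi'\in\mathbb R^d$, with $l$-th multipliers $(\tau',\lambda')$, define
$$\widehat\Psi(\chi')=\gamma\tau'+r\lambda'+\frac1{NM}\sum_{i=1}^N\sum_{h=1}^M\Big[f(\chi',\xi_{ih})+\lambda'\Big(\log\hat Z_i-\frac{f(\chi,\xi_{ih})}\lambda\Big)\Big].\tag{15}$$
This function is finite and convex. On $\mathcal A$,
$$\widehat\Psi(\chi)=\gamma\tau+r\lambda+\frac\lambda N\sum_i\log\hat Z_i\ge\Psi^r(\chi).$$

*Step 4: Validity at a fixed point.* Fix $\chi'\in\mathcal V$ and let
$$W_{ih}=\frac{f(\chi',\xi_{ih})}{\lambda'}-\log Z_i(\chi')-\frac{f(\chi,\xi_{ih})}\lambda+\log Z_i(\chi).$$
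The event $\mathcal A$ is determined by the acceptance indicators. Condition on any value of these indicators in $\mathcal A$. The points $\xi_{ih}$ are then independent with laws $\mathbb G_i$.

Each $e^{W_{ih}}$ is the density of a probability measure with respect to $\mathbb G_i$, evaluated at $\xi_{ih}$. It therefore has mean one. By Markov's inequality, $\sum_{i,h}W_{ih}>NM\delta/2$ has conditional probability at most $e^{-NM\delta/2}\le e^{-q}$. Outside this event,
$$\widehat\Psi(\chi')=\Psi^r(\chi')+\lambda'\Big[\frac1{NM}\sum_{i,h}W_{ih}+\frac1N\sum_i\log\frac{\hat Z_i}{Z_i(\chi)}\Big]\le\Psi^r(\chi')+\lambda'\delta=\Psi^{r+\delta}(\chi').$$
A union bound over $\mathcal V$ completes the proof. ∎

### B. Proof of Lemma 3

Apply (6) to $\psi/\Gamma$. By (b) and the inequality $-\frac12\log(1-x)\le x$ on $[0,\frac12]$,
$$\log\mathbb E_{\mathcal N(\mu_{ik},S_k)}e^{\psi/\Gamma}\le\frac{1+2\operatorname{tr}S_k+2\|\mu_{ik}\|^2}\Gamma\le1.$$
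Consequently,
$$\Lambda(\alpha\psi,\alpha\Gamma)\le\alpha\Gamma\qquad\text{for all }\alpha>0.\tag{16}$$
By (P3) and (a), $\bar\psi\le\Gamma$ and $|\bar\ell_l|\le\Gamma^2$ whenever $\|\theta\|\le B+1$.

Let $\theta^\circ$ attain $V(\delta,\eta)$. Complete it to $\chi^\circ$ using a minimizer of (5) at $r$ for the cost, and minimizers of (7) at $r+\delta$ for the constraints. Then
$$\Psi_0^r(\chi^\circ)=V(\delta,\eta),\qquad\Psi_l^{r+\delta}(\chi^\circ)\le-\gamma_l\eta\le-\eta/\Gamma.$$

*Size of $\chi^\circ$.* Since $\ell_0\ge0$, formulas (5) and (16) give
$$r\lambda_0^\circ\le C(\theta^\circ)\le r\Gamma^2+\Lambda(\Gamma\psi,\Gamma^2)\le\Gamma^3.$$
For $l\ge1$, the minorant (8) is nonpositive at $\chi^\circ$. Hence $\tau_l^\circ\le0$ and
$$(1-\gamma_l)|\tau_l^\circ|+r\lambda_l^\circ\le-\bar\ell_l\le\Gamma^2.$$
By (c), every coordinate of $\chi^\circ$ has modulus at most $\Gamma^4$.

*The ball.* Obtain $\chi^c$ from $\chi^\circ$ by adding $3\Gamma^2\varrho$ to each $\lambda_l^\circ$, and let $\|\chi-\chi^c\|\le\varrho$. Then $\|\chi\|\le2\sqrt d\,\Gamma^4$. Moreover,
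$$2\Gamma^2\varrho\le\lambda_l-\lambda_l^\circ\le4\Gamma^2\varrho,\qquad f_l(\chi,\cdot)\le f_l(\chi^\circ,\cdot)+2\Gamma\varrho\,\psi,$$
where the second bound uses (a). By (P2) and (16),
$$\Lambda(f_l(\chi,\cdot),\lambda_l)\le\Lambda(f_l(\chi^\circ,\cdot),\lambda_l^\circ)+2\Gamma^2\varrho.$$
From $\chi^\circ$ to $\chi$, each of $\Psi^r_0$ and $\Psi_l^{r+\delta}$ therefore increases by at most
$$\varrho+4(r+1)\Gamma^2\varrho+2\Gamma^2\varrho\le4\Gamma^3\varrho=\eta/\Gamma.$$
This gives the required inequalities. All these values are finite and all $\lambda_l$ are positive, so $\chi\in\mathcal D$. ∎

## Appendix III. Proof of Theorem 3

Counting the linear extensions of a partial order is #P-complete [18]. Let $\prec$ be a partial order on $[p]$ with $e(\prec)$ linear extensions. We may assume that $p$ is large and that some pair is comparable. All implied constants below depend only on $\gamma$.

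Take the standard instance with coordinates $\xi_0,\dots,\xi_p$. Unmarked expectations and probabilities refer to $\mathcal N(0,I)$. For $c\in[0,1]$, put
$$X=\max_{a\prec b}(\xi_a-\xi_b),\qquad h_c=\max\{c,X\}.$$

*Step 1: Counting from expectations.* All orderings of $\xi_1,\dots,\xi_p$ are equally likely, so $\Pr(X\le0)=e(\prec)/p!$. A union bound gives $\Pr(0<X\le c)\le p^2c$. Since $\mathbb Eh_c-\mathbb Eh_0=\int_0^c\Pr(X\le v)\,\mathrm dv$, for $c>0$ we obtain
$$\Big|\frac{\mathbb Eh_c-\mathbb Eh_0}c-\frac{e(\prec)}{p!}\Big|\le p^2c.\tag{17}$$

*Step 2: Expectations from the worst-case CVaR.* Let $R^*$ be the worst-case CVaR of $\xi_0$ in the one-dimensional standard instance with $r=1$. Then $R^*\ge0$. Let $(\tau^*,\lambda^*)$ attain (7) for that instance. We have $\lambda^*>0$ because the loss is unbounded above.

We claim that, for $\alpha\in(0,1]$ and $r'\in[1,1+2\alpha^2]$,
$$0\le R_{r'}(\xi_0+\alpha h_c)-R^*-\alpha\,\mathbb Eh_c\le O(\alpha^2).\tag{18}$$

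For the lower bound, let $\mathbb Q_0$ lie in the one-dimensional set $\mathbb B_1$. Then $\mathbb Q_0\times\mathcal N(0,I_p)\in\mathbb B_{r'}$. By Jensen's inequality in $(\xi_1,\dots,\xi_p)$, the CVaR under this law is at least $\mathrm{CVaR}_\gamma^{\mathbb Q_0}(\xi_0)+\alpha\mathbb Eh_c$. Taking the supremum over $\mathbb Q_0$ gives the lower bound.

For the upper bound, let $\varphi(v)=\mathbb E\,e^{(\xi_0+v-\tau^*)_+/\lambda^*}\ge1$. Differentiating the Gaussian density gives
$$|\varphi''(v)|=\big|\mathbb E\big[(\xi_0^2-1)e^{(\xi_0+v-\tau^*)_+/\lambda^*}\big]\big|=O\big(e^{|v|/\lambda^*}\big).$$
The variable $Y=h_c-\mathbb Eh_c$ is centered, independent of $\xi_0$, and $\sqrt2$-Lipschitz in $\xi$. Gaussian concentration [19, Theorem 5.6] gives $\Pr(|Y|>v)\le2e^{-v^2/4}$. By Taylor's theorem,
$$\mathbb E\varphi(\alpha Y)\le\varphi(0)+O(\alpha^2)\,\mathbb E\big[Y^2e^{|Y|/\lambda^*}\big]\le\varphi(0)+O(\alpha^2).$$
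Evaluating (7) at $(\tau^*+\alpha\mathbb Eh_c,\lambda^*)$ now proves (18).

*Step 3: The control instance.* Let
$$c_1=2^{-p^2},\qquad\alpha=c_1^2,\qquad\delta=\alpha^2,\qquad\eta=\alpha^4,\qquad B=p.$$
Choose a rational $\rho$ for which $r\in[1,1+\delta]$. Polynomially many digits of $\log2$ suffice for this.

Consider the plant $x_0=\xi$, $x_1=x_0-e_0u_0$, with zero output and cost $u_0^2$. The input $u_0$ is then a constant. Impose one joint constraint on $x_1$, with pieces
$$x_{1,0}+\alpha c\qquad\text{and}\qquad x_{1,0}+\alpha(x_{1,a}-x_{1,b})\quad\text{for }a\prec b.$$
Its loss is $\xi_0+\alpha h_c-u_0$.

By (18) and $0\le\mathbb Eh_c\le1+2p^2$, the input $R_{r+\delta}(\xi_0+\alpha h_c)+\eta$ lies in $[0,B]$ for large $p$. It is therefore admissible in $V(\delta,\eta)$. Any valid output $u_0=u(c)$ thus satisfies
$$R_r(\xi_0+\alpha h_c)\le u(c)\le R_{r+\delta}(\xi_0+\alpha h_c)+\eta+\sqrt\eta.$$
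By (18), $u(c)=R^*+\alpha\mathbb Eh_c+O(\alpha^2)$.

Solve the two instances with $c=0$ and $c=c_1$. Both have size polynomial in $p$. By (17),
$$\Big|\frac{u(c_1)-u(0)}{\alpha c_1}-\frac{e(\prec)}{p!}\Big|\le\big(p^2+O(1)\big)2^{-p^2}<\frac1{2\,p!}$$
for large $p$. Multiplying by $p!$ and rounding recovers $e(\prec)$. ∎
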